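# The Regret Exponents of Finite Sliding-Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret rates a sliding-window constraint can force on a linear bandit with finitely many actions. Regret $\widetilde{\mathcal O}(\sqrt T)$ is known to be achievable when all viable histories communicate, and regret can be linear when they do not. With no communication assumption, we prove that the minimax regret is either bounded or $\widetilde\Theta(T^{1/(2-2^{-k})})$, for a computable *depth* $k\in\{0,1,\ldots,\infty\}$. The possible positive exponents are therefore $1,\frac23,\frac47,\frac8{15},\ldots$ and $\frac12$. These are the exponents of batched bandits, although the learner receives feedback in every round. If trajectories can make at most $h$ irreversible moves, the possible finite depths are exactly $0,\ldots,2h$. Cyclic invariance rules out every exponent strictly between $\frac12$ and $1$. Finiteness is essential: compact action sets realize all exponents in that interval.

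## 1 Introduction

A rule on consecutive decisions can make a decision permanent. Hosseini, Abbasi-Yadkori and Vakili (2026) study linear bandits in which the actions must obey
$$(x_{t-w+1},\ldots,x_t)\in\mathcal C,\qquad t=w,\ldots,T.$$
They prove $\widetilde{\mathcal O}(\sqrt T)$ regret when the history-state diameter $D$ is finite, so that every viable history can reach every other. They also exhibit a constraint with linear regret, in which the first action determines all the others.

Between these extremes, a learner can experiment for a while, give up some options for good, and continue learning with those that remain. We ask: **which regret exponents can such a constraint produce?** For finite action sets we answer this completely, using three notions: *certificates*, *depth* and *height*.

We first reduce the learning problem to a finite-dimensional optimization. A *certificate* attaches an unfavorable parameter to each periodic behavior along each sequence of commitments, so that the parameters cannot be distinguished at an affordable cost. The best certificate determines the minimax regret up to a logarithm (Theorem 4.2).

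We then show that the value of this optimization scales with a dyadic exponent. This defines the *depth* $k$, and the regret exponent is
$$\alpha_k:=\frac1{2-2^{-k}},\qquad \alpha_\infty:=\frac12$$
(Theorem 5.2).

Finally, we compare depth with *height*, the largest possible number of irreversible moves. Each move can contribute two levels of depth, and no more (Theorem 6.1). With at most one irreversible move, for example, the possible rates up to logarithms are exactly
$$1,\qquad \sqrt T,\qquad T^{4/7},\qquad T^{2/3},\qquad T.$$

In summary, we give **(i)** an algorithm and a matching lower bound, up to logarithms, for every finite constraint; **(ii)** the complete list of regret exponents, with a procedure that computes the exponent of a given constraint; and **(iii)** the exact list of exponents at each height.

## 2 Related Work

| Setting | Scope | Exponents |
|---|---|---|
| Sliding windows with $D<\infty$ | Upper bound | $1/2$ |
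| Multi-armed bandits with $k+1$ batches | One family | $\alpha_k$ |
| Finite partial monitoring | Every game | $0,\frac12,\frac23,1$ |
| **This work** | Every finite constraint | $0,\frac12$ and all $\alpha_k$ |

**Sliding windows and deterministic MDPs.** The model and its finite-memory representation are due to Hosseini et al. (2026). Cycle decompositions are standard for communicating deterministic MDPs (Ortner, 2010; Tranos and Proutiere, 2021). Fruit et al. (2018) allow transient states but have a single communicating class. We allow any arrangement of classes and compete with the best trajectory overall, including trajectories the learner can no longer follow.

**Batches and switching budgets.** The exponents $\alpha_k$ were found for batched bandits by Perchet et al. (2016) and Gao et al. (2019). The closest result is that of Simchi-Levi and Xu (2019), who obtain these exponents under a hard switching budget. Their bounds match for unit and departure costs, and nearly match for general symmetric costs. We show that no other exponents arise for any finite constraint. Like theirs, our lower bound transfers one of finitely many bad events from a reference measure to a true environment.

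**Classification theorems.** Our statement is modeled on the classification of finite partial monitoring games (Bartók et al., 2014). There too, infinite problems have a continuum of exponents (Lattimore, 2022). Certificates are related in spirit to the constrained decision-estimation coefficient (Foster et al., 2023), which concerns decisions that remain available throughout.

**Error bounds.** Dyadic exponents are classical in error bounds for convex quadratic and semidefinite systems (Wang and Pang, 1994; Sturm, 2000). We adapt their iterative reduction to certificates and prove the version we need.

## 3 Problem Formulation

Let $\mathcal X$ be a finite subset of the Euclidean unit ball $\Theta\subset\mathbb R^d$, let $w\ge2$, and let $\mathcal C\subseteq\mathcal X^w$ be known. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $Y_t=\langle\theta^\star,x_t\rangle+\eta_t$. Here $\theta^\star\in\Theta$ is unknown and the $\eta_t$ are independent standard Gaussians. The upper bounds also hold for conditionally $1$-sub-Gaussian noise.

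Policies may randomize and know $T\ge w$. A policy is *admissible* if all its windows lie in $\mathcal C$ almost surely. Let $V_T^{\rm off}(\theta)$ be the largest total reward of a feasible trajectory, and define
$$\operatorname{Reg}^\star(T):=\inf_{\pi\ \text{admissible}}\ \sup_{\theta\in\Theta}\Big\{V_T^{\rm off}(\theta)-\mathbb E_{\pi,\theta}\sum_{t=1}^T\langle\theta,x_t\rangle\Big\}.$$

The *history graph* has vertex set $\mathcal X^{w-1}$. Each window $(x_1,\ldots,x_w)\in\mathcal C$ is an edge from $(x_1,\ldots,x_{w-1})$ to $(x_2,\ldots,x_w)$ with label $x_w$. Feasible trajectories correspond to walks in this graph.

A *cycle* is a simple directed cycle, possibly a loop. We assume one exists, since otherwise long horizons are infeasible. A cycle $c$ has length $|c|$, label set $\mathcal X_c$, average label $m_c$, and gap
$$\Delta_c(\theta):=\max_{c'}\langle\theta,m_{c'}-m_c\rangle,$$
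where the maximum is over all cycles. The constraint is *trivial* if all the $m_c$ coincide.

A *component* is a strongly connected component containing a cycle. Write $K<K'$ if $K'\ne K$ is reachable from $K$. A *chain* is a sequence $p=(K_1<\cdots<K_r)$ with $r\ge1$. The *height* $h$ is the largest value of $r-1$. The assumption $D<\infty$ allows only one component.

Unless stated otherwise, constants, including those in asymptotic notation, may depend on $(\mathcal X,\mathcal C)$.

## 4 Certificates: Learning without Reachability

A *site* is a pair $i=(p_i,c_i)$, where $p_i$ is a chain and $c_i$ is a cycle in its last component. Let $\mathcal I$ be the finite set of sites. Write $i\preceq j$ if $p_i$ is a prefix of $p_j$, allowing $p_i=p_j$.

**Definition 4.1.** Let $B\ge1$. A *$B$-certificate* is a family $(\theta_i)_{i\in\mathcal I}$ in $\Theta$ such that, with $\delta_i:=\Delta_{c_i}(\theta_i)$,
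$$B\,\langle\theta_j-\theta_i,a\rangle^2\le\delta_i\qquad\text{for all } i\preceq j,\ a\in\mathcal X_{c_i}.\tag{1}$$
Let $v(B)$ be the maximum of $\min_i\delta_i$ over all $B$-certificates. It is attained by compactness.

Under $\theta_i$, a learner with regret budget $B$ can repeat $c_i$ about $B/\delta_i$ times. Condition (1) says that these repetitions cannot separate $\theta_i$ from any current or later parameter.

**Theorem 4.2.** There is a constant $\kappa$ such that, for all $B\ge1$ and $T\ge w$:

(a) $\operatorname{Reg}^\star(T)\le Tv(B)+\kappa B\log T$.

(b) If $Tv(B)\ge\kappa B$, then $\operatorname{Reg}^\star(T)\ge B/\kappa-\kappa$.

The proof is in Appendix B.

### 4.1 Explore, Then Move Safely

Call a component $K$ *unsafe* for $S\subseteq\Theta$ if some family $(\theta_i)$ in $S$, indexed by the sites whose chain begins with $K$, satisfies (1) and has every $\delta_i>v(B)$. Otherwise $K$ is *safe* for $S$. Shrinking $S$ preserves safety.

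**Algorithm 1.** Set $\Lambda=\log(2T^2)$, $S=\Theta$, and $b_c=1$ for every cycle. Choose a component $K$ that is safe for $\Theta$, and play $w-1$ actions forming one of its vertices. Repeat the following until round $T$.

1. Look for a cycle $c$ in $K$ with
$$\max_{\theta\in S}\Delta_c(\theta)\le\max\{v(B),\,16\Lambda B/b_c\}.\tag{2}$$
2. If there is none, replace $K$ by a component $K'>K$ that is safe for $S$, and return to Step 1.
3. Walk to $c$ by a shortest path and traverse it $b_c$ times. For each $a\in\mathcal X_c$, let $\bar Y_a$ average the $b_c$ rewards from the first occurrence of $a$ in each traversal.
4. Keep in $S$ only those $\theta$ with $|\langle\theta,a\rangle-\bar Y_a|\le\sqrt{2\Lambda/b_c}$ for all $a\in\mathcal X_c$. Then double $b_c$. If $S$ is empty, repeat $c$ until the end.

Step 2 is always possible. If it were not, the parameters that stop exploration in $K$ could be joined with the families making its successors unsafe, and $K$ itself would be unsafe.

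## 5 Depth: The Possible Regret Exponents

For a polynomial in $\varepsilon$, let $\operatorname{ord}$ be its order of vanishing at $0$, with $\operatorname{ord}0=\infty$. If $\theta(\varepsilon)$ is a polynomial curve in $\mathbb R^d$, then a single cycle is optimal for all small $\varepsilon>0$. Hence $\Delta_c(\theta(\varepsilon))$ agrees with a polynomial for small $\varepsilon>0$, and its order is well defined.

**Definition 5.1.** A *polynomial certificate* is a family of polynomial curves $(\theta_i(\varepsilon))_{i\in\mathcal I}$ whose *levels* $\ell_i:=\operatorname{ord}\Delta_{c_i}(\theta_i)$ are finite and satisfy
$$\operatorname{ord}\langle\theta_j-\theta_i,a\rangle>\ell_i\qquad\text{for all } i\preceq j,\ a\in\mathcal X_{c_i}.\tag{3}$$
The *depth* $k$ is the minimum of $\max_i\ell_i$ over polynomial certificates, and is $\infty$ if none exists.

**Theorem 5.2.** A trivial constraint has $\operatorname{Reg}^\star(T)=\mathcal O(1)$. A nontrivial constraint of depth $k$ has $v(B)=\Theta(B^{-1+2^{-k}})$, where $2^{-\infty}=0$, and
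$$\Omega\big(T^{\alpha_k}\big)\le\operatorname{Reg}^\star(T)\le\mathcal O\big(T^{\alpha_k}(\log T)^{1-\alpha_k}\big).$$
If $\mathcal X\subset\mathbb Q^d$, then $k$ can be computed by solving finitely many linear programs.

The proof is in Appendix C.

**Example 5.3.** Let the actions be $e_1,\ldots,e_d$. Require them to be played in round-robin order until one is played twice in a row, after which it is played forever. This is a constraint with $w=3$, $h=1$ and $D=\infty$.

For $d=2$, condition (3) forces all curves on chains beginning with the round-robin cycle to agree on the better arm. Committing to that arm has zero gap, so $k=\infty$ and the regret is $\widetilde\Theta(\sqrt T)$.

For $d=3$, those curves must have the same constant term, so $k\ge1$. Assign $-e_3$ to the round-robin cycle, and assign $-e_3+\varepsilon e_2$, $-e_3+\varepsilon e_1$ and $-e_3$ to the subsequent commitments to arms $1,2,3$. Assign $-e_a$ to immediate commitment to arm $a$. This gives $k=1$ and regret $\widetilde\Theta(T^{2/3})$.

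## 6 Height: The Value of an Irreversible Move

### 6.1 Two Levels per Move

The analogy with batches suggests one level of depth per irreversible move. The correct number is two.

**Theorem 6.1.** A constraint of height $h$ has depth $k\le2h$ or $k=\infty$. Conversely, for each integer $k\ge0$ there is a constraint of depth $k$ with $w=2$, $d=k+1$ and height $\lceil k/2\rceil$.

Thus, at height $h$, regret $o(T^{\alpha_{2h}})$ already implies regret $\widetilde{\mathcal O}(\sqrt T)$.

**Corollary 6.2.** Let $\mathcal C$ be nontrivial and invariant under cyclic shifts of the window. If some component $K$ satisfies
$$\operatorname{conv}\{m_c:c\text{ in }K\}=\operatorname{conv}\{m_c:c\text{ any cycle}\},$$
then $\operatorname{Reg}^\star(T)=\widetilde\Theta(\sqrt T)$. Otherwise $\operatorname{Reg}^\star(T)=\Theta(T)$.

### 6.2 Few Actions and Infinitely Many Actions

Large depth needs neither many actions nor long windows.

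**Proposition 6.3.** For each integer $k\ge0$, there is a constraint of depth $k$ on the three standard basis vectors of $\mathbb R^3$ with $w\le C\log(k+2)$, where $C$ is universal.

Since $h<3^{w-1}$, Theorem 6.1 shows that this window length is optimal up to a constant factor. For infinite action sets the classification fails, even under cyclic symmetry.

**Proposition 6.4.** For each $\alpha\in(\frac12,1)$, there are a compact $\mathcal X\subset[-1,1]$ and a closed, cyclically invariant $\mathcal C\subset\mathcal X^2$ with $\operatorname{Reg}^\star(T)=\Theta(T^\alpha)$.

The results of this section are proved in Appendix D.

## 7 Conclusion

An infinite history-state diameter does not by itself determine how hard learning is. For finite action sets, the regret exponent is set by the depth, which counts the scales needed to keep every sequence of commitments unfavorable. The only exponents that can result are those of batched bandits, and each irreversible move adds at most two to the list.

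## References

- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Foster, D. J., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Fruit, R., Pirotta, M. and Lazaric, A. (2018). Near optimal exploration-exploitation in non-communicating Markov decision processes. arXiv:1807.02373.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*.
- Hosseini, S. M. H., Abbasi-Yadkori, Y. and Vakili, S. (2026). Linear bandits under exact sliding-window constraints. arXiv:2610.08745.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*.
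- Ortner, R. (2010). Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Simchi-Levi, D. and Xu, Y. (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*.
- Tranos, D. and Proutiere, A. (2021). Regret analysis in deterministic reinforcement learning. arXiv:2106.14338.
- Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. *Optimization*.

# Supplementary Materials

## A Limitations and Extensions

The classification concerns a fixed constraint as $T$ grows. The constants can be very large, and we do not claim that Algorithm 1 or the computation of $k$ is efficient. For $k\ge1$ we do not determine the exact power of $\log T$.

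The proofs of Theorems 4.2 and 5.2, and of the bound $k\le2h$, use only a known finite digraph with vector labels. They therefore cover deterministic MDPs with known transitions, linear rewards and a freely chosen initial state. One example is a multi-armed bandit with arbitrary nonnegative switching costs and a fixed budget, where the state records the current arm and the cost spent. Random transitions are not covered.

## B Proofs for Section 4: Certificates

Put $n:=|\mathcal X|^{w-1}+w$ and $G(\theta):=\max_c\langle\theta,m_c\rangle$. Follow the walk of a trajectory and erase each cycle as soon as it closes. What remains is always a simple path. Hence, at any time, fewer than $n$ rounds belong to no erased cycle, including the first $w-1$. Let $N_c$ be the number of copies of $c$ erased by round $T$.

**Lemma B.1.** For every $\theta\in\Theta$ and every feasible trajectory, $|V_T^{\rm off}(\theta)-TG(\theta)|\le2n$ and
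$$\Big|V_T^{\rm off}(\theta)-\sum_t\langle\theta,x_t\rangle-\sum_c|c|N_c\Delta_c(\theta)\Big|\le4n.$$

*Proof.* In $\sum_t(G(\theta)-\langle\theta,x_t\rangle)$, each erased copy of $c$ contributes $|c|\Delta_c(\theta)\ge0$. The other rounds contribute at most $2n$ in absolute value. Repeating an optimal cycle makes the erased part zero. Both claims follow. ∎

### B.1 Proof of Theorem 4.2(a)

**The algorithm is well defined.** Sites whose chains begin with different components are unrelated by $\preceq$. If all components were unsafe for $\Theta$, the union of their families would be a $B$-certificate with $\min_i\delta_i>v(B)$, which is impossible. So a safe initial component exists. As $S$ only shrinks, the current component remains safe for the current $S$.

Suppose (2) fails for every cycle $c$ in $K$. Choose $\theta_c\in S$ with
$$\Delta_c(\theta_c)>\max\{v(B),16\Lambda B/b_c\}.$$
Gaps are at most $2$, so $b_c>1$, and $c$ has completed a batch of size $b_c/2$. By Step 4, for all $\theta\in S$ and $a\in\mathcal X_c$,
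$$B\langle\theta-\theta_c,a\rangle^2\le 16\Lambda B/b_c<\Delta_c(\theta_c).\tag{4}$$

Assume that every $K'>K$ is unsafe for $S$, which holds vacuously if there is no such $K'$. A chain beginning with $K$ is either $(K)$ or $(K,p)$, where $p$ begins with some $K'>K$. Assign $\theta_c$ to the site $((K),c)$. Assign to $((K,p),c)$ the parameter of $(p,c)$ in the family that makes $K'$ unsafe.

Condition (1) holds by (4) when $p_i=(K)$, and is inherited otherwise. Every $\delta_i$ exceeds $v(B)$. Thus $K$ is unsafe, a contradiction, and Step 2 can be carried out.

The algorithm follows a walk, so it is feasible. Its tests are semialgebraic in the observations, so breaking ties in a fixed order gives a measurable policy.

**Regret.** At most $T$ confidence intervals are formed. Each fails with conditional probability at most $2e^{-\Lambda}=T^{-2}$. Failure therefore adds at most $2$ to the expected regret.

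Suppose $\theta^\star\in S$ throughout, and compare with $TG(\theta^\star)$ using Lemma B.1. There are $\mathcal O(\log T)$ batches. Initialization, connecting paths and a final incomplete traversal thus cost $\mathcal O(\log T)$. Complete traversals of cycles with $\Delta_c(\theta^\star)\le v(B)$ cost at most $Tv(B)$ in total.

For any other cycle, (2) gives $b_c\le16\Lambda B/\Delta_c(\theta^\star)$ in each of its batches. Since batch sizes double, its total cost is at most $32n\Lambda B$. Summing over cycles proves (a). ∎

### B.2 Proof of Theorem 4.2(b)

Fix an admissible policy and a certificate attaining $v=v(B)$. Assume $Tv\ge3n|\mathcal I|B$. Give site $i$ the quota $q_i:=\lceil B/\delta_i\rceil$, so that $B\le q_i\delta_i\le3B$.

When a cycle $c$ is erased, credit it to $(p,c)$, where $p$ lists the components visited so far. If no quota were reached by round $T$, then, using $B/v\ge\frac12$,
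$$T<n+n\sum_i(q_i-1)\le n+n|\mathcal I|B/v\le 3n|\mathcal I|B/v,$$
a contradiction. Let $\nu\le T$ be the first round in which a quota is reached. Let $E_i$ be the event that it is the quota of $i$.

**A reference law.** Fix a cycle $c_K$ in each component $K$. If the edge of round $t$ lies inside $K$ and the current chain is $p$, put $\mu_t:=\langle\theta_{(p,c_K)},x_t\rangle$. In all other rounds put $\mu_t:=0$. Then $\mu_t$ is a function of $x_1,\ldots,x_t$.

Let $Q$ be the law of the interaction when $Y_t$ is drawn from $\mathcal N(\mu_t,1)$. It is equivalent to the true laws, so the policy is feasible $Q$-almost surely. Hence $Q(E_i)\ge1/|\mathcal I|$ for some $i$. Let $P$ be the law under $\theta_i$, and put $\zeta_t:=\mu_t-\langle\theta_i,x_t\rangle$.

On $E_i$, consider a round belonging to a cycle erased by time $\nu$ and credited to $j=(p,c)$, where $p$ ends in $K$. The current chain in that round was also $p$. We have $j\preceq i$ and $j\preceq(p,c_K)$, so two applications of (1) give $\zeta_t^2\le4\delta_j/B$. There are at most $nq_j$ such rounds for each $j$. Fewer than $n$ other rounds occur by time $\nu$, each with $\zeta_t^2\le4$. Thus, on $E_i$,
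$$\sum_{t\le\nu}\zeta_t^2\le4n+12n|\mathcal I|=:M.$$

**Change of measure.** The likelihood ratio of $Q$ to $P$ at time $\nu$ is $Z=\exp\sum_{t\le\nu}(\zeta_t\eta_t-\zeta_t^2/2)$. We have
$$Z^2=\exp\Big(\sum_{t\le\nu}(2\zeta_t\eta_t-2\zeta_t^2)\Big)\exp\Big(\sum_{t\le\nu}\zeta_t^2\Big).$$
The first factor has $P$-mean one by optional stopping. Cauchy–Schwarz now gives
$$Q(E_i)^2\le P(E_i)\,\mathbb E_P[Z^2\mathbf 1_{E_i}]\le e^MP(E_i).$$

On $E_i$ we have $N_{c_i}\delta_i\ge B$. By Lemma B.1, the regret under $\theta_i$ is at least $e^{-M}|\mathcal I|^{-2}B-4n$. ∎

## C Proofs for Section 5: Depth

We use Hoffman's (1952) bound: for every matrix $A$ there is $\kappa_A$ such that, for all $u$,
$$\operatorname{dist}(u,\{z:Az\le0\})\le\kappa_A\|(Au)_+\|_\infty.$$

Let $\gamma$ assign a rival cycle $\gamma(i)$ to each site. For $u\in(\mathbb R^d)^{\mathcal I}$, define the linear maps
$$f_i(u):=\langle u_i,m_{\gamma(i)}-m_{c_i}\rangle,\qquad H_iu:=\big(\langle u_j-u_i,a\rangle\big)_{j\succeq i,\ a\in\mathcal X_{c_i}},$$
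and let
$$\phi_\gamma(B):=\max\Big\{\min_if_i(u):\ \|u_i\|_2\le B,\ \|H_iu\|_\infty^2\le f_i(u)\ \text{ for all }i\Big\}.$$
We have $f_i(u)\le\Delta_{c_i}(u_i)$, with equality for all $i$ for a suitable $\gamma$. Substituting $u_i=B\theta_i$ therefore gives
$$Bv(B)=\max_\gamma\phi_\gamma(B).\tag{5}$$

For $J\subseteq\mathcal I$, set
$$W(J):=\{u:\ f_i(u)\ge0\ \ \forall i\in\mathcal I,\ \ H_ju=0\ \ \forall j\in J\},\qquad \Phi(J):=\{i:\ f_i\equiv0\text{ on }W(J)\}.$$
The map $\Phi$ preserves inclusion, so the sets $J_0:=\mathcal I$ and $J_{\ell+1}:=\Phi(J_\ell)$ decrease. Let $k_\gamma:=\sup\{\ell:J_\ell\ne\varnothing\}$.

We record two facts. First, apply Hoffman's bound to $W(J_\ell)$. If $f_j(u)\ge0$ for all $j$, then
$$f_i(u)\le\kappa\max_{j\in J_\ell}\|H_ju\|_\infty\qquad\text{for all }i\in J_{\ell+1}.\tag{6}$$
Second, each $i\notin J_{\ell+1}$ has $f_i=1$ at some point of the cone $W(J_\ell)$. Summing these points gives
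$$u^{(\ell)}\in W(J_\ell)\quad\text{with}\quad f_i(u^{(\ell)})\ge1\ \text{ for all }i\notin J_{\ell+1}.\tag{7}$$

**Lemma C.1.** We have $\phi_\gamma(B)=\mathcal O(B^{2^{-k_\gamma}})$. If $k_\gamma<\infty$, this order is attained.

*Proof.* Let $u$ be feasible and put $F_\ell:=\max_{i\in J_\ell}f_i(u)$ whenever $J_\ell\neq\varnothing$. Then $F_0\le2B$, and (6) gives $F_{\ell+1}\le\kappa\sqrt{F_\ell}$. For finite $k_\gamma$, iteration gives $\min_if_i(u)\le F_{k_\gamma}=\mathcal O(B^{2^{-k_\gamma}})$. If $k_\gamma=\infty$, then $J_{\ell+1}=J_\ell\neq\varnothing$ for some $\ell$, so $F_\ell\le\kappa^2$.

For the lower bound, take
$$u=\xi\sum_{r=0}^{k_\gamma}B^{2^{-r}}u^{(r)}$$
with a small constant $\xi>0$. Each site $i$ belongs to $J_\ell\setminus J_{\ell+1}$ for some $\ell\le k_\gamma$. By (7), $f_i(u)\ge\xi B^{2^{-\ell}}$.

Also $H_iu^{(r)}=0$ for $r\le\ell$. Hence, for a constant $A$ independent of $B$ and $\xi$,
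$$\|H_iu\|_\infty^2\le\xi^2A^2B^{2^{-\ell}},\qquad\|u_i\|_2\le\xi AB.$$
So $u$ is feasible for small enough $\xi$, and its value is at least $\xi B^{2^{-k_\gamma}}$. ∎

**Lemma C.2.** The depth equals $\min_\gamma k_\gamma$.

*Proof.* If $k_\gamma<\infty$, take $\theta(\varepsilon)=\sum_{r\le k_\gamma}\varepsilon^ru^{(r)}$. For $i\in J_\ell\setminus J_{\ell+1}$ we have $\Delta_{c_i}(\theta_i)\ge\varepsilon^\ell$ and $H_i\theta=\mathcal O(\varepsilon^{\ell+1})$. This is a polynomial certificate with levels at most $k_\gamma$.

Conversely, take a polynomial certificate $\theta$, and let $\gamma(i)$ be optimal for $\theta_i(\varepsilon)$ for all small $\varepsilon>0$. Then $f_i(\theta)=\Delta_{c_i}(\theta_i)\ge0$. If all sites of $J_\ell$ have level at least $\ell$, then (3) and (6) show that all sites of $J_{\ell+1}$ have level at least $\ell+1$. By induction, $k_\gamma\le\max_i\ell_i$. ∎

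*Proof of Theorem 5.2.* The trivial case follows from Lemma B.1.

Otherwise, (5) and the two lemmas give the stated order of $v(B)$, except for the lower bound when $k=\infty$. For that bound, let $\mu\in(0,2]$ be the least distance between distinct cycle means. For each site choose $c'$ with $m_{c'}\ne m_{c_i}$, and let $\theta_i$ have length $\mu/(4B)$ and direction $m_{c'}-m_{c_i}$. Then
$$B\langle\theta_j-\theta_i,a\rangle^2\le\frac{\mu^2}{4B}\le\delta_i,$$
so $v(B)\ge\mu^2/(4B)$.

For large $T$, apply Theorem 4.2(a) with $B=(T/\log T)^{\alpha_k}$, and Theorem 4.2(b) with $B$ a sufficiently small constant multiple of $T^{\alpha_k}$. These give the two regret bounds.

Finally, $i\notin\Phi(J)$ exactly when the linear system $u\in W(J)$, $f_i(u)\ge1$ is feasible. There are finitely many $\gamma$, and each sequence $(J_\ell)$ stabilizes within $|\mathcal I|$ steps. ∎

## D Proofs for Section 6: Height

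**Lemma D.1.** Fix a polynomial certificate, a chain $p$, and a nonempty set $\mathcal A$ of cycles in its last component. Write $\theta_c=\theta_{(p,c)}$. For all small $\varepsilon>0$,
$$0<\min_{c\in\mathcal A}\Delta_c(\theta_c)\le2\max_{c\in\mathcal A}\min_{c'\in\mathcal A}\Delta_{c'}(\theta_c).$$

*Proof.* Positivity holds because levels are finite. By (3), $|\langle\theta_b-\theta_c,m_c\rangle|\le\Delta_c(\theta_c)/2$ for all $b,c\in\mathcal A$ and small $\varepsilon$. Choose $(b,c)\in\mathcal A^2$ maximizing $\langle\theta_b,m_c\rangle$. For each $c'\in\mathcal A$,
$$\Delta_c(\theta_c)-\Delta_{c'}(\theta_c)=\langle\theta_c,m_{c'}-m_c\rangle\le\langle\theta_b-\theta_c,m_c\rangle\le\Delta_c(\theta_c)/2.$$
Rearranging proves the claim. ∎

### D.1 Proof of Theorem 6.1: The Bound

Suppose $k<\infty$, and choose a polynomial certificate minimizing $\sum_i\ell_i$. Fix a chain $p$. Let $L$ be the largest level at a proper prefix of $p$, with $L=-1$ if there is none. Let $i_\ast=(p,c_\ast)$ have the largest level $\ell_\ast$ among the sites at $p$.

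We claim that $\ell_\ast\le L+2$. Suppose instead that $s:=\ell_\ast-L-2\ge1$.

**Step 1: $c_\ast$ is nearly optimal for every consistent curve.** Let $\mathcal M$ be the affine space of polynomial curves $\theta$ such that
$$\operatorname{ord}\langle\theta-\theta_i,a\rangle>\ell_i\qquad\text{for all } i\preceq i_\ast,\ a\in\mathcal X_{c_i}.$$
It contains $\theta_j$ for every $j\succeq i_\ast$.

Every $\theta\in\mathcal M$ has $\operatorname{ord}\Delta_{c_\ast}(\theta)\ge\ell_\ast$. Otherwise, replace $\theta_{i_\ast}$ by $\theta$, which lowers the level of $i_\ast$. Condition (3) for pairs $(i,i_\ast)$ still holds by the definition of $\mathcal M$. For pairs $(i_\ast,j)$ it holds because $\theta,\theta_j\in\mathcal M$. This contradicts minimality.

**Step 2: Ties do not depend on the curve.** Put $g_c(\theta):=\langle\theta,m_{c_\ast}-m_c\rangle$, so that $\Delta_c=g_c-\min_{c'}g_{c'}$. Step 1 gives $g_c(\theta)\ge-\mathcal O(\varepsilon^{\ell_\ast})$ for every cycle $c$ and every $\theta\in\mathcal M$.

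Call $c$ *tied* if $\operatorname{ord}g_c(\theta)\ge\ell_\ast$ for some $\theta\in\mathcal M$. In that case, for any $\theta'\in\mathcal M$ we have $2\theta-\theta'\in\mathcal M$, and so
$$g_c(\theta')=2g_c(\theta)-g_c(2\theta-\theta')\le\mathcal O(\varepsilon^{\ell_\ast}).$$
Thus a tied cycle has $\operatorname{ord}g_c\ge\ell_\ast$ throughout $\mathcal M$. For an untied cycle, $g_c$ has order below $\ell_\ast$ and a positive lowest coefficient throughout $\mathcal M$.

Superscripts such as ${}^{\le L}$ will denote the part of a polynomial in the indicated degrees. For a small fixed $\varepsilon_0>0$, the vector $y:=\theta_{i_\ast}^{<\ell_\ast}(\varepsilon_0)$ satisfies $g_c(y)=0$ for tied $c$ and $g_c(y)>0$ for untied $c$.

**Step 3: Compressing the intermediate scales.** For every $j\succeq i_\ast$, replace $\theta_j$ by
$$\theta_j':=\theta_j^{\le L}+\varepsilon^{L+1}y+\varepsilon^{-s}\theta_j^{\ge\ell_\ast}.$$
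For tied $c$, we have $g_c(\theta_j')=\varepsilon^{-s}g_c(\theta_j)$, which has order at least $L+2$. For untied $c$, $g_c(\theta'_j)$ has a positive lowest coefficient and order $\min\{\operatorname{ord}g_c(\theta_j),L+1\}$.

Since $g_{c_\ast}=0$, the optimal cycles are tied both before and after the change. The new levels are therefore
$$\ell_j'=\begin{cases}\ell_j-s,&c_j\text{ tied, in which case }\ell_j\ge\ell_\ast,\\ \min\{\ell_j,L+1\},&c_j\text{ untied.}\end{cases}$$

We check (3). Let $i_\ast\preceq j\preceq j'$, $a\in\mathcal X_{c_j}$ and $q=\langle\theta_{j'}-\theta_j,a\rangle$. The vector $y$ cancels, so the new difference is $q^{\le L}+\varepsilon^{-s}q^{\ge\ell_\ast}$. If $c_j$ is tied, this equals $\varepsilon^{-s}q$ and has order above $\ell_j-s$. If $c_j$ is untied, its two terms have orders above $\ell_j$ and $L+1$, respectively. Both orders exceed $\ell_j'$.

In every other affected pair, the earlier site lies at a proper prefix of $p$ and has level at most $L$. Its condition is preserved because $\theta_j'-\theta_j=\mathcal O(\varepsilon^{L+1})$.

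No level has increased and that of $i_\ast$ has decreased, contradicting minimality. This proves the claim. By induction, all levels at a chain of length $r$ are at most $2r-1$.

**Step 4: The last component.** It remains to lower the levels at each chain $p$ of length $h+1$. Such a chain has no extension, and $L\le2h-1$. Let $K$ be its last component.

Apply Lemma D.1 to all cycles of $K$. It gives a curve $\theta^\circ$ at $p$ under which every cycle of $K$ has positive gap for small $\varepsilon$. So there are a cycle $c^\dagger$ and $\varepsilon_1>0$ with
$$\langle\theta^\circ(\varepsilon),m_{c^\dagger}-m_c\rangle>0\qquad\text{for all }c\text{ in }K,\ 0<\varepsilon\le\varepsilon_1.$$

Assign the single curve $(\theta^\circ)^{\le L}+\varepsilon^{L+1}\theta^\circ(\varepsilon_1)$ to every site at $p$. Its inner product with each $m_{c^\dagger}-m_c$ has a positive lowest coefficient and order at most $L+1$. The new levels are thus at most $L+1\le2h$. Differences within $p$ vanish. Conditions from proper prefixes still hold, since the new curve differs from $\theta^\circ$ by $\mathcal O(\varepsilon^{L+1})$. Hence $k\le2h$. ∎

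### D.2 Proof of Theorem 6.1: Sharpness

For $k=0$, take $\mathcal X=\{\pm1\}$ and $\mathcal C=\{(1,1),(-1,-1)\}$. Now let $k\ge1$ and index coordinates by $0,\ldots,k$.

**Construction.** A *block* is specified by a mean $m\in\{-1,0,1\}^{k+1}$ and a nonempty coordinate set $U$. It is a directed path through the actions $m\pm\xi e_r$, $r\in U$. Each block has its own $\xi\in(0,\frac12)$, so different blocks share no action. We scale all actions into the unit ball at the end, which does not affect depth.

For $0\le\ell<k$, there is one block of *type $\ell$* for each $m\in\{\pm1\}^\ell\times\{0\}^{k+1-\ell}$, with $U=\{0,\ldots,k\}\setminus\{\ell\}$. Form the following groups.

- For $1\le r\le\lceil k/2\rceil$, the group $K_r$ contains the blocks of types $2r-2$ and $2r-1$, where these types exist.
- For $1\le\ell\le k$ and $\sigma=\pm1$, the group $F_{\ell,\sigma}$ contains a new block for each $m\in\{\pm1\}^{k+1}$ with $m_\ell=\sigma$, with $U=\{0,\ldots,k\}$.

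Within each group, join the end of every block to the start of every block, including itself. Add an edge from each $K_r$ to $K_{r+1}$, and from the group containing type $\ell-1$ to each of $F_{\ell,\pm1}$. Let $\mathcal C$ be the resulting edge set.

The components are the groups, and the height is $\lceil k/2\rceil$. Cycles are concatenations of distinct blocks from one group, and $\Delta_c(\theta)=\|\theta\|_1-\langle\theta,m_c\rangle$.

**The depth is at most $k$.** Assign $\theta^\circ=\sum_{\ell=0}^k\varepsilon^\ell e_\ell$ to all sites in the groups $K_r$. In $F_{\ell,\sigma}$, use $\theta^\circ$ with coordinate $\ell$ replaced by $-\sigma\varepsilon^\ell$. A cycle containing a block of type $\ell$, or lying in $F_{\ell,\sigma}$, then has level at most $\ell$.

The only nonzero differences $\theta_j-\theta_i$ in (3) equal $-2\varepsilon^\ell e_\ell$, with $i$ in some $K_r<F_{\ell,1}$. All blocks in this $K_r$ have type at most $\ell$. If $c_i$ contains a block of type below $\ell$, its level is below $\ell$. Otherwise all its actions are orthogonal to $e_\ell$. In both cases (3) holds.

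**The depth is at least $k$.** Take any polynomial certificate and put $p_r=(K_1,\ldots,K_r)$. We show by induction on $\ell<k$ that some site $i=(p_r,c)$, with $c$ a single block of type $\ell$, has level at least $\ell$. The case $\ell=0$ is immediate.

Given such an $i$, the span of $\mathcal X_c$ contains $e_{\ell'}$ for all $\ell'>\ell$. By (3), these coordinates agree up to $\mathcal O(\varepsilon^{\ell+1})$ among all $\theta_j$ with $j\succeq i$.

Suppose one such coordinate $\ell'$ has order at most $\ell$. It then has a common sign $\sigma$ in all these curves for small $\varepsilon$. Every curve at the chain $(p_r,F_{\ell',\sigma})$ has an optimal cycle in $F_{\ell',\sigma}$, contradicting Lemma D.1. Hence all coordinates above $\ell$ are $\mathcal O(\varepsilon^{\ell+1})$ for every $j\succeq i$.

If $\ell+1<k$, each such curve gives some block of type $\ell+1$ a gap of $\mathcal O(\varepsilon^{\ell+1})$, by matching signs in coordinates $0,\ldots,\ell$. Lemma D.1, applied to these blocks at $p_r$ or $p_{r+1}$, completes the induction step. For $\ell=k-1$, the same argument at $(p_r,F_{k,1})$ gives a site of level at least $k$. ∎

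### D.3 Proof of Corollary 6.2

The successive cyclic shifts of a feasible window form a closed walk. Every edge therefore lies inside a component, and $h=0$.

If some component has the full convex hull, it contains an optimal cycle for every parameter. Lemma D.1 then rules out polynomial certificates, so $k=\infty$.

Otherwise, strict separation gives each component $K$ a vector $\theta_K$ under which all its cycles have positive gap. Assigning $\theta_K$ to all sites in $K$ gives $k=0$. Theorem 5.2 completes the proof. ∎

### D.4 Proof of Proposition 6.3

Identify the actions $e_0,e_1,e_2$ with the letters $0,1,2$. Put $N=k+2$. Let $b_j=1$ for odd $j$ and $b_j=2$ for even $j$.

**Construction.** Choose words $\omega_1,\ldots,\omega_N$ of length $2r$, no two of which are rotations of each other. Require $\omega_j$ to contain $r$ zeros and $r$ copies of $b_j$, and to begin and end with $b_j$. For each nonzero letter there are at least $\binom{2r-2}{r}/(2r)$ available rotation classes, so $r=\mathcal O(\log N)$ suffices.

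Let $w=4r$, and let $\mathcal C$ consist of all length-$w$ factors of the two-sided words
$$\cdots\omega_j\omega_j\omega_{j+1}\omega_{j+1}\cdots,\qquad1\le j<N.$$
A history within a periodic part contains a rotation of that part's word, which identifies the word. Any other history that occurs contains the junction, recognizable as its only adjacent pair of distinct nonzero letters. It has at least $2r$ letters on one side of the junction, which identifies the junction and the history's position.

Apart from isolated vertices, the graph is therefore a sequence of disjoint cycles $K_1<\cdots<K_N$ joined by paths. The gap of $K_j$ is $\frac12\langle\theta,e_{3-b_j}-e_{b_j}\rangle_+$.

**The depth is at most $k$.** Assign $\varepsilon^{j-1}e_{3-b_j}$ to sites in $K_j$ for $j<N$, and $-\varepsilon^ke_{b_N}$ to sites in $K_N$. The levels are $j-1$ and $k$, respectively. For $j<N$, coordinate $b_j$ vanishes in the curve of $K_j$ and has order at least $j$ in every later curve. Coordinate $0$ always vanishes. So (3) holds.

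**The depth is at least $k$.** In any polynomial certificate, let $\theta^{(j)}$ and $\delta_j$ be the curve and gap at $(K_1,\ldots,K_j)$. Positive gaps force the better of arms $1,2$ to alternate with $j$. For $2\le j<N$, condition (3) at stages $j$ and $j-1$ gives
$$\delta_j+\delta_{j+1}=\tfrac12\big|\langle\theta^{(j+1)}-\theta^{(j)},e_1-e_2\rangle\big|=o(\delta_j)+o(\delta_{j-1}).$$
Hence $\delta_j=o(\delta_{j-1})$, and the level at stage $N-1$ is at least $N-2=k$. ∎

### D.5 Proof of Proposition 6.4

Put $z_j:=\operatorname{sign}(j)\,(1-(|j|+1)^{\alpha-1})$ for $j\in\mathbb Z$. Let
$$\mathcal X=\{z_j:j\in\mathbb Z\}\cup\{\pm1\},\qquad \mathcal C=\{(z_j,z_{j'}):|j-j'|\le1\}\cup\{(1,1),(-1,-1)\}.$$
Both sets are compact, $\mathcal C$ is cyclically invariant, and $V_T^{\rm off}(\theta)=T|\theta|$.

For any policy, some sign $\sigma$ has $\mathbb P(\sigma x_1\le0)\ge\frac12$. On this event, $1-\sigma x_t\ge t^{\alpha-1}$ for every $t$. The regret under $\theta^\star=\sigma$ is therefore at least $T^\alpha/2$.

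For the upper bound, play $z_1$ until $|\sum_{s\le t}Y_s|>\sqrt{2t\Lambda}$, where $\Lambda=\log(2T^2)$. Then move one index per round in the direction of the sign of this sum.

With probability at least $1-1/T$, we have $|\sum_{s\le t}\eta_s|\le\sqrt{2t\Lambda}$ for all $t\le T$. On this event any sign chosen is correct, and $tz_1|\theta^\star|\le2\sqrt{2t\Lambda}$ at every time before stopping. The first stage costs $\mathcal O(\sqrt{T\log T})$, and the second costs $\mathcal O(\sum_{t\le T}t^{\alpha-1})=\mathcal O(T^\alpha)$. Failure adds at most $2$. Since $\alpha>\frac12$, the total is $\mathcal O(T^\alpha)$. ∎
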